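# On the Cost of a Single Round for Convex Learning with Shuffled Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

With many rounds of interaction, shuffled differential privacy (SDP) matches the accuracy of the central model for stochastic convex optimization. This paper determines what one round can achieve when privacy must survive the dropout of a constant fraction of the users. For $n$ users and linear models with a convex Lipschitz loss in dimension $d\ge5$, the minimax excess risk is shown to be

$$\frac1{\sqrt n}+\frac{(n\epsilon)^{-2/(d-1)}}{\min\{d,\log(n\epsilon)\}},$$

up to a logarithmic factor that becomes a constant once $d\ge\log\log(n/\delta)$, provided $n\epsilon\ge\widetilde\Omega(d^2)$. In particular, support vector machines and least absolute deviation regression have risk $\Theta(1/\log n)$ in dimension $\log n$, where interactive protocols attain $\widetilde O(n^{-1/2})$. The rates for smooth losses and for general convex losses are also determined up to logarithmic factors. For general convex losses, a small constant risk already requires $e^{\Omega(d)}$ users. The lower bounds allow any number of messages, public randomness and unbounded computation.

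## 1 Introduction

Many standard methods for regression and classification minimize a convex loss over records that belong to individuals. Differential privacy (DP) limits what the fitted model reveals about any one of them (Dwork et al., 2006).

The cost of this guarantee depends on who is trusted. A curator with the raw data attains excess risk $\widetilde O(1/\sqrt n+\sqrt d/(n\epsilon))$ (Bassily et al., 2019). In the local model, where nobody is trusted, the rate is $\sqrt d/(\sqrt n\,\epsilon)$ (Duchi et al., 2013). The shuffled model trusts only a channel that hides who sent each message (Cheu et al., 2019; Erlingsson et al., 2019), and Cheu et al. (2022) showed that this is enough to recover the central rate.

These distributed protocols run gradient descent, so each batch of users waits for the previous one. Smith et al. (2017) asked whether such interaction is necessary. Dagan and Feldman (2020) proved that it is in the local model.

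The shuffled model is less clear. If every user is guaranteed to take part, one round of shuffling can implement any central mechanism (Bitansky et al., 2025). The standard notion of *robust* SDP asks for privacy even when some users drop out or collude (Balcer et al., 2021). The main tool for lower bounds under this notion is a reduction to pan-privacy (Cheu and Ullman, 2021). Since noisy gradient descent is pan-private, that reduction cannot show that interaction helps. To our knowledge, the following question has remained open: *can a robust shuffler replace interaction in convex learning, and if not, what is the best accuracy of one round?*

**Table 1.** Excess risk on the unit ball, omitting an additive $n^{-1/2}$ and logarithmic factors in the upper bounds. Here $N=n\epsilon$ and $\lambda=\min\{d,\log N\}$. The one-round rows take $d\ge5$ and a constant fraction of dropouts.

| Model | Convex losses | Upper bound | Lower bound | Source |
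|---|---|---|---|---|
| Central | Lipschitz | $\sqrt d/N$ | $\sqrt d/N$ | Bassily et al. (2019) |
| Local, interactive | Lipschitz | $\sqrt d/(\sqrt n\epsilon)$ | $\sqrt d/(\sqrt n\epsilon)$ | Duchi et al. (2013) |
| Shuffle, interactive | Lipschitz | $\sqrt d/N$ | $\sqrt d/N$ | Cheu et al. (2022) |
| Shuffle, one round | linear model, Lipschitz | $N^{-2/(d-1)}/\lambda$ | $N^{-2/(d-1)}/\lambda$ | Theorems 1, 2 |
| Shuffle, one round | linear model, smooth | $N^{-4/d}/\lambda^2$ | $N^{-4/d}/\lambda^2$ | Theorems 1, 2 |
| Shuffle, one round | Lipschitz | $N^{-2/(d-1)}$ | $N^{-2/(d-1)}/\lambda+N^{-4/d}$ | Theorems 3, 4 |
| Shuffle, one round | smooth | $N^{-4/d}$ | $N^{-4/d}$ | Theorems 3, 4 |

We answer both parts of the question.

- We prove that interaction is necessary. The proof places each informative user among users whose records are fixed. The resulting channel does not depend on the unknown parameter, so it cannot exploit what the other users reveal.
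- We determine the one-round rate for linear models, including its dependence on $d$. For the hinge and absolute losses in high dimension, excess risk $\alpha$ takes $\exp(\Theta(1/\alpha))$ users. This also closes the gap between the published bounds for the non-interactive local model.
- We determine the rate for general convex losses. For fixed $d$ and $\epsilon$, one round attains $\widetilde O(n^{-1/2})$ exactly when $d\le5$ for Lipschitz losses, and exactly when $d\le8$ for smooth losses.

## 2 Related Work

In the non-interactive local model, Smith et al. (2017) gave a protocol whose sample size is exponential in $d$. For linear models, Zheng et al. (2017) and Wang et al. (2020) used polynomial approximation, at a cost exponential in a power of $1/\alpha$ for Lipschitz losses. Following Daniely and Feldman (2019), Dagan and Feldman (2020) proved a lower bound of the form $\exp(\alpha^{-c})$. They used random pairs of distributions that no fixed query separates. We use the same notion with different distributions.

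In the shuffled model, Beimel et al. (2020) separated one round from two for specially designed tasks, and Chen et al. (2021) proved lower bounds that weaken as the number of messages grows. Padding with dummy users is due to Balcer et al. (2021), and the hybrid argument over users is due to Cheu and Ullman (2021). Zhang et al. (2026) combined these with Bessel's inequality for sparse regression. Proposition 1 uses padding and a hybrid argument without passing through pan-privacy.

Our protocol is an approximate factorization mechanism (Edmonds et al., 2020), related to the release of functions in a Hilbert space (Hall et al., 2013). It adds binomial noise (Agarwal et al., 2018; Cheu et al., 2022), calibrated by a lemma of Zhang et al. (2026). Lemma 2 is a quantitative form of the classical smoothing property of the Radon transform (Natterer, 1986). Quadratics perturbed by signed bumps, as in Theorem 4, were used for one-shot communication bounds by Salehkaleybar et al. (2021).

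## 3 Preliminaries

**Notations.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$ and $v_d$ its volume. The inscribed cube gives $v_d\ge(2/\sqrt d)^d$. We write $\mathbb E_x$ for the average over a uniform unit vector $x$. From $\mathbb E_x x_1^2=1/d$ and $\mathbb E_x x_1^4\le3/d^2$, Hölder's inequality gives $\mathbb E_x|x_1|\ge1/(2\sqrt d)$. We write $Ph=\int h\,dP$ and $\hat g(\omega)=\int g(u)e^{-i\omega u}du$. The letters $c,C$ denote positive absolute constants, which never depend on $d$.

### 3.1 Differential Privacy

**Definition 1 (Differential Privacy).** A randomized map $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in E]\le e^\epsilon\mathbb P[\mathcal M(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.

**Definition 2 (Robust One-Round SDP; Balcer et al., 2021).** Given a public random string, each user $i\in[n]$ applies a randomizer $\mathcal R_i$ to their record and obtains a finite multiset of messages. For $H\subseteq[n]$, the view $V_H$ consists of the public string and the multiset union of the messages of $H$. The analyzer computes its output from $V_{[n]}$. The protocol is *$t$-robust $(\epsilon,\delta)$-SDP* if $V_H$ is $(\epsilon,\delta)$-DP whenever $|H|\ge n-t$.

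Messages and public strings take values in standard Borel spaces. Accuracy is required only when all users take part. The case $t=n-1$ is the non-interactive local model, since users may sign their messages. Throughout,

$$0<\epsilon\le1,\qquad 0<\delta\le1/n,\qquad n\epsilon\ge e^2,\qquad 1\le t\le n-1,\qquad \eta=t/n .$$

### 3.2 Problem Setup

A record describes a loss function $f$, and we identify the two. We consider four classes.

- $\mathcal C_1$ contains the convex $1$-Lipschitz functions on $2\mathbb B$.
- $\mathcal C_2\subset\mathcal C_1$ contains those whose gradient is also $1$-Lipschitz.
- For $k\in\{1,2\}$, the class $\mathcal L_k\subset\mathcal C_k$ of *linear models* contains those of the form $f(\theta)=\phi(\langle x,\theta\rangle)$ with $\|x\|_2=1$.

The label and the length of the covariate are absorbed into $\phi$. Thus $\mathcal L_1$ contains the absolute loss $|\langle x,\theta\rangle-y|$ with $x\in\mathbb B$ and $|y|\le1$. It also contains the hinge loss $(\frac18-\langle z,\theta\rangle)_+$ with $z=yx\in\mathbb B$, which is a rescaling of the usual hinge loss on the ball of radius $8$.

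The users hold i.i.d. records from an unknown distribution $P$ on a class $\mathcal F$. Let $L_P(\theta)=\mathbb E_{f\sim P}f(\theta)$ and $\mathcal E_P(\theta)=L_P(\theta)-\min_{\mathbb B}L_P$. The minimax risk is

$$\mathfrak R(\mathcal F)=\inf\ \sup_P\ \mathbb E\,\mathcal E_P(\hat\theta),$$

where the infimum is over the protocols of Definition 2 with output $\hat\theta\in\mathbb B$. To state the rates, set

$$d_1=d-1,\qquad d_2=d,\qquad \rho_k(N)=N^{-2k/d_k},\qquad\lambda(N)=\min\{d,\log N\}.$$

## 4 Characterizing One-Round Learning of Linear Models

We first prove the lower bound and then give a protocol that matches it. The proofs are in Appendix A.

### 4.1 Lower Bound

In our hard instances, a random index $a$ specifies where the minimizer roughly lies. A sign then moves the minimizer slightly. The sign can be read only by a query that already depends on $a$.

**Definition 3 (Hidden Pair).** A pair $(P_a^+,P_a^-)$ of distributions on $\mathcal F$, indexed by a random $a$, is *$(\Delta,\tau)$-hidden* if

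1. $\mathcal E_{P_a^+}(\theta)+\mathcal E_{P_a^-}(\theta)\ge\Delta$ for every $a$ and every $\theta\in\mathbb B$;
2. $\mathbb E_a|P_a^+h-P_a^-h|\le\tau$ for every measurable $h:\mathcal F\to[-1,1]$.

The definition does not ask that $a$ be hard to learn. An interactive protocol may locate $a$ first and query the sign afterwards. The next result shows that a robust shuffler cannot merge these two steps.

**Proposition 1.** *Suppose $\mathcal F$ contains a constant loss and has a $(\Delta,\tau)$-hidden pair with $\tau\le1/(n\epsilon)$. Then $\mathfrak R(\mathcal F)\ge\eta\Delta/32$.*

The proof uses only that $V_{[n]}$ can be generated from $V_H$ and the records outside $H$. It therefore also covers secure aggregation, where the view is the sum of the messages.

For the absolute loss, we use a noise variable whose median is not zero although its characteristic function is real near the origin.

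**Definition 4 (Hard Distribution).** Let $q$ be the probability density proportional to $(\sin(s/4)/s)^4$, and let $\zeta$ have density $q(s)(1+\sin2s)$. Fix $T\ge d$ and draw $a$ uniformly from $\frac12\mathbb B$. Under $P_a^\pm$, the covariate $x$ is a uniform unit vector independent of $\zeta$, and

$$y=\operatorname{clip}_{[-1,1]}\big(\langle a,x\rangle\pm\operatorname{sgn}(x_1)\,\zeta/T\big).$$

The nonzero median gives $\Delta\ge c/T$. Before clipping, the two label densities differ only at frequencies of size at least $T$. Averaging over directions damps those frequencies, which gives $\tau\le C(\pi d/T)^{(d-1)/2}$.

**Theorem 1.** *For $d\ge2$ and $k\in\{1,2\}$,*

$$\mathfrak R(\mathcal L_k)\ge c\left(\frac1{\sqrt n}+\eta\,\frac{\rho_k(n\epsilon)}{\lambda(n\epsilon)^k}\right).$$

*For $k=1$ the bound holds already for the absolute loss.*

### 4.2 Upper Bound

A one-round protocol does not know where the minimizer will be, so we estimate the loss everywhere. Each user represents their loss by a vector, and the shuffler releases a noisy sum.

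**Definition 5 (Factorization).** An *$(\alpha,\Gamma)$-factorization* of $\mathcal F$ is a pair of maps $\Phi,\Psi$ into a real Hilbert space such that, for all $f\in\mathcal F$ and $\theta\in\mathbb B$,

$$\|\Phi(f)\|\le1,\qquad\|\Psi(\theta)\|\le\Gamma,\qquad|f(\theta)-f(0)-\langle\Phi(f),\Psi(\theta)\rangle|\le\alpha .$$

**Algorithm 1 (One-Round Shuffled Convex Learning).**

1. **Setup.** Fix a $(1/n)$-net $\mathcal N\subset\mathbb B$ of size at most $(3n)^d$. Identify the span of $\Psi(\mathcal N)$ isometrically with $\mathbb R^D$. Set
$$p=\lceil n\sqrt D\rceil,\qquad M=\left\lceil\frac{128p^2\log(2D/\delta)}{(n-t)\epsilon^2}\right\rceil .$$
2. **User $i$.** Project $\Phi(f_i)$ onto $\mathbb R^D$, multiply by $p$, and round each coordinate toward zero to get $w_i\in\mathbb Z^D$. For each $j\in[D]$, draw $B_{ij}\sim\mathrm{Bin}(M,1/2)$. Send $2p+M$ messages of the form $(j,\text{bit})$, of which exactly $p+w_{ij}+B_{ij}$ carry the bit $1$.
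3. **Analyzer.** From the counts, compute $\hat z_j=\frac1{np}\sum_i(w_{ij}+B_{ij}-M/2)$. Output a minimizer of $\langle\hat z,\Psi(\theta)\rangle$ over $\theta\in\mathcal N$.

Define

$$\Lambda=d\log(3n)+\log(2/\delta),\qquad N_0=\frac{\epsilon\sqrt{n(n-t)}}{\Lambda}.$$

Let $U_n(\mathcal F)=\sup_P\mathbb E\sup_{\theta\in\mathbb B}|\frac1n\sum_if_i(\theta)-L_P(\theta)|$, with every loss shifted so that $f(0)=0$.

**Proposition 2.** *Given an $(\alpha,\Gamma)$-factorization of $\mathcal F\subseteq\mathcal C_1$, Algorithm 1 is $t$-robust $(\epsilon,\delta)$-SDP, and*

$$\mathbb E\,\mathcal E_P(\hat\theta)\le2\alpha+26\,\Gamma/N_0+2U_n(\mathcal F)+1/n .$$

It remains to construct a good factorization. We remove the frequencies of $\phi$ above $T$. When $T$ is small, we expand the result in a power series. When $T\ge d$, we treat each dyadic band of frequencies separately.

**Theorem 2.** *For $d\ge5$, $N_0\ge e^2$ and $k\in\{1,2\}$,*

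$$\mathfrak R(\mathcal L_k)\le C\left(\frac1{\sqrt n}+\frac{\rho_k(N_0)}{\lambda(N_0)^k}\right).$$

Suppose $\eta\in(0,1)$ is a constant and $n\epsilon\ge\Lambda^2$. Then Theorems 1 and 2 differ by a factor $O(\log^{2k/d_k}(n/\delta))$, which is constant for $d\ge\log\log(n/\delta)$. In high dimension the rate takes a simple form.

**Corollary 1.** *Fix $\epsilon\in(0,1]$ and $\eta_0\in(0,1)$. Let $\delta=n^{-2}$, $\eta_0n\le t\le n-1$ and $\log n\le d\le n^{1/3}$. As $n\to\infty$, the minimax risk is $\Theta(1/\log n)$ for $\mathcal L_1$, for the absolute loss, and for the hinge loss. For $\mathcal L_2$ it is $\Theta(1/\log^2n)$.*

The corollary includes $t=n-1$, so in this regime a robust shuffler improves on the non-interactive local model by at most a constant factor. At $d=\lceil\log n\rceil$, interaction without any shuffler gives risk $O(\sqrt{\log n/n})$.

## 5 Going Beyond Linear Models

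A general convex loss can vary in every direction at once. For smooth losses this removes the factor $\lambda^{-2}$ from the rate. The proofs are in Appendix B.

### 5.1 Upper Bound

We run Algorithm 1 with a factorization built from averages of $f$ over balls of dyadic radii. For a Lipschitz function, the averages at radii $r$ and $2r$ can differ by order $r$. Convexity forces this difference to be of order $r^2$ on average over the domain, which yields $d-1$ in the exponent.

**Theorem 3.** *For $d\ge5$, $N_0\ge e^2$ and $k\in\{1,2\}$,*

$$\mathfrak R(\mathcal C_k)\le C\big(n^{-1/2}+\rho_k(N_0)\big).$$

### 5.2 Lower Bound

In the hard instance, some records carry a sign at each of many locations. Other records specify which location matters.

**Theorem 4.** *For $d\ge2$,*

$$\mathfrak R(\mathcal C_2)\ge c\big(n^{-1/2}+\eta\,\rho_2(n\epsilon)\big),\qquad
\mathfrak R(\mathcal C_1)\ge c\left(n^{-1/2}+\eta\,\rho_2(n\epsilon)+\eta\,\frac{\rho_1(n\epsilon)}{\lambda(n\epsilon)}\right).$$

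When $d\ge\log(n\epsilon)$, the risk is at least $c\eta$ even for smooth losses. Hence a smaller risk requires $n\ge e^d/\epsilon$ users. In the same regime, tolerating $t\gg\sqrt n$ dropouts already rules out the rate $n^{-1/2}$.

For fixed $d$, $\epsilon$ and $\eta\in(0,1)$, and $\delta=n^{-2}$, the one-round risk is $\widetilde O(n^{-1/2})$ exactly when $d\le5$ for $\mathcal C_1$ and $\mathcal L_1$, and exactly when $d\le8$ for $\mathcal C_2$ and $\mathcal L_2$. The cases $d<5$ follow by embedding into $\mathbb R^5$.

## 6 Conclusion

A robust shuffler cannot replace interaction in convex learning. We determined the one-round rates for four standard classes of losses up to logarithmic factors, and up to constants in high dimension. Three issues remain open. For $\mathcal C_1$, the two bounds can differ by an additional factor of at most $\min\{d,\log(n\epsilon)\}$. The dependence on $\eta$ is not shown to be tight as $\eta\to0$. Finally, Algorithm 1 establishes the statistical rates but is not efficient in time or communication.

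## Appendix A. Omitted Proofs in Section 4

### A.1 Proof of Proposition 1

We first treat a channel that acts on one record. The truncation below plays the role of Lemma 3.7 of Cheu and Ullman (2021).

**Lemma 1.** *Let $Q$ be an $(\epsilon,\delta)$-DP map of a single record that does not depend on $a$, and let $QP$ be the law of its output on an input drawn from $P$. Every $(\Delta,\tau)$-hidden pair satisfies*

$$\mathbb E_a\,d_{TV}(QP_a^+,QP_a^-)\le\epsilon\tau+2\delta .$$

*Proof.* Fix a record $f_0$ and let $\nu=Q(\cdot\mid f_0)$. Take the Lebesgue decomposition $Q(\cdot\mid f)=r_f\nu+Q_f^\perp$, with $r_f(s)$ jointly measurable. Let $Z_f$ be a $\nu$-null set that carries $Q_f^\perp$. Apply privacy to the event $\{r_f>e^\epsilon\}\cup Z_f$, and in the reverse direction to $\{r_f<e^{-\epsilon}\}\setminus Z_f$. This gives

$$\|Q_f^\perp\|_1+\int(r_f-e^\epsilon)_+\,d\nu\le\delta,\qquad\int(e^{-\epsilon}-r_f)_+\,d\nu\le\delta .$$

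Let $h_s(f)$ be $r_f(s)$ clipped to $[e^{-\epsilon},e^\epsilon]$. The measure $h_s(f)\,\nu(ds)$ is within $L_1$ distance $2\delta$ of $Q(\cdot\mid f)$, so

$$d_{TV}(QP_a^+,QP_a^-)\le\frac12\int|P_a^+h_s-P_a^-h_s|\,\nu(ds)+2\delta .$$

We have $|h_s-\cosh\epsilon|\le\sinh\epsilon\le2\epsilon$, and constants cancel in the difference. Condition 2 of Definition 3 therefore bounds the average of the integrand over $a$ by $2\epsilon\tau$. ∎

*Proof of Proposition 1.* Let $f_0$ be a constant loss. Let $\bar P_a^\pm$ draw from $P_a^\pm$ with probability $\eta/8$ and return $f_0$ otherwise. This multiplies all excess risks by $\eta/8$. Let $I$ be the set of users who draw from $P_a^\pm$. Its law depends on neither $a$ nor the sign, and $\mathbb E|I|=t/8$. By Markov's inequality, $\mathbb P[|I|>t]\le1/8$.

Fix $I$ with $|I|\le t$, and switch its users from $P_a^+$ to $P_a^-$ one at a time. Consider the step that switches user $i$. Let $H$ consist of $i$ and $n-t-1$ users outside $I$. Let $Q(\cdot\mid f)$ be the law of $V_H$ when user $i$ holds $f$ and the rest of $H$ hold $f_0$. By robustness $Q$ is $(\epsilon,\delta)$-DP, and by construction it does not depend on $a$.

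The full view is obtained from $V_H$ by drawing the records outside $H$, running their randomizers with the public string, and adding their messages. This operation depends on $a$, but it is the same before and after the switch. By data processing, the step changes the law of the full view by at most $d_{TV}(QP_a^+,QP_a^-)$.

Let $W_a^\pm$ be the law of $\hat\theta$ under $\bar P_a^\pm$. Summing Lemma 1 over the steps and averaging over $I$,

$$\mathbb E_a\,d_{TV}(W_a^+,W_a^-)\le\frac18+\frac t8(\epsilon\tau+2\delta)\le\frac12 .$$

Integrating condition 1 of Definition 3 against the measure $\min(W_a^+,W_a^-)$ gives

$$\int\mathcal E_{\bar P_a^+}\,dW_a^++\int\mathcal E_{\bar P_a^-}\,dW_a^-\ge\frac{\eta\Delta}8\big(1-d_{TV}(W_a^+,W_a^-)\big).$$

Averaging over $a$ and the sign, some distribution has expected excess risk at least $\eta\Delta/32$. ∎

Below we write $L^\pm$ for the two population losses and verify condition 1 as follows:

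$$\text{if }\theta_a\text{ minimizes }L^++L^-\text{ over }\mathbb B\text{ and }\mathcal E_{P_a^+}(\theta_a)\ge\Delta,\text{ then condition 1 holds.}\tag{1}$$

Indeed, the sum of the two excess risks is then smallest at $\theta_a$.

### A.2 Proof of Theorem 1

**Lemma 2.** *Let $b(x,\omega)$ be bounded and measurable, and let $F(a)=\mathbb E_x\int_T^{3T}b(x,\omega)e^{i\omega\langle a,x\rangle}d\omega$. For $a$ uniform on $\frac12\mathbb B$,*

$$\mathbb E_a|F(a)|^2\le\pi\left(\frac{\pi d}T\right)^{d-1}\mathbb E_x\int_T^{3T}|b(x,\omega)|^2d\omega .$$

*Proof.* The unit sphere has area $d\,v_d$. In polar coordinates $\xi=\omega x$, we have $F(a)=\int A(\xi)e^{i\langle a,\xi\rangle}d\xi$, where $A(\omega x)=b(x,\omega)/(d\,v_d\,\omega^{d-1})$ for $T\le\omega\le3T$ and $A=0$ elsewhere. By Plancherel's theorem,

$$\int_{\mathbb R^d}|F|^2=(2\pi)^d\int|A|^2\le\frac{(2\pi)^d}{d\,v_d\,T^{d-1}}\,\mathbb E_x\int_T^{3T}|b|^2d\omega .$$

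Divide by the volume $2^{-d}v_d$ of $\frac12\mathbb B$ and use $v_d^2\ge(4/d)^d$. ∎

**Lemma 3.** *For the absolute loss, the pair of Definition 4 is $\big(c/T,\ C(\pi d/T)^{(d-1)/2}\big)$-hidden.*

*Proof.* The density $q$ is even and bounded, and has a finite second moment. Its Fourier transform is a positive multiple of the fourfold convolution of the indicator of $[-\frac14,\frac14]$. Hence $\hat q\ge0$, and $\hat q$ vanishes outside $[-1,1]$. The function $\kappa(s)=q(s)\sin2s$ is odd, and $\hat\kappa$ is supported on $1\le|\omega|\le3$.

*Condition 1.* Let $\beta=\mathbb E\operatorname{sgn}\zeta=2\int_0^\infty q(s)\sin2s\,ds$. Insert a factor $e^{-us}$, write $q(s)=\frac1{2\pi}\int_{-1}^1\hat q(\omega)\cos(\omega s)\,d\omega$, and let $u\downarrow0$. This gives

$$\beta=\frac1\pi\int_{-1}^1\frac{2\hat q(\omega)}{4-\omega^2}\,d\omega>0 .$$

The function $r\mapsto\mathbb E|\zeta-r|$ has derivative $-\beta$ at zero, and its second derivative is twice the density of $\zeta$. So for an absolute constant $C_0$,

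$$\mathbb E|\zeta-r|-\mathbb E|\zeta|\le-\beta r+C_0r^2 .$$

For $\theta\in\mathbb B$ we have $|\langle x,\theta\rangle|\le1$, so clipping $y$ changes the loss by an amount that does not depend on $\theta$. Up to additive constants,

$$L^\pm(\theta)=\mathbb E\,\big|\langle\theta-a,x\rangle\mp\operatorname{sgn}(x_1)\zeta/T\big|\qquad\text{on }\mathbb B .$$

The sum of these two expressions is convex and symmetric about $a$, so $a$ minimizes it. Let $c_0=\min\{\frac14,\frac\beta{4C_0}\}$ and $w=c_0\sqrt d\,e_1/T$. Then $\|a+w\|_2\le\frac34$, and

$$L^+(a+w)-L^+(a)=\frac{\mathbb E\big|\zeta-c_0\sqrt d\,|x_1|\big|-\mathbb E|\zeta|}T\le\frac{-\beta c_0/2+C_0c_0^2}T\le-\frac{\beta c_0}{4T}.$$

Now (1) applies with $\theta_a=a$.

*Condition 2.* Fix $h$ with $|h|\le1$, and put

$$G_x(y)=\operatorname{sgn}(x_1)\,h(x,\operatorname{clip}y),\qquad g_x(u)=\int G_x(u+s/T)\,\kappa(s)\,ds .$$

Given $x$, the variable $\pm\operatorname{sgn}(x_1)\zeta$ has density $q\pm\operatorname{sgn}(x_1)\kappa$. Therefore

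$$P_a^+h-P_a^-h=2\,\mathbb E_x\,g_x(\langle a,x\rangle).$$

The function $g_x$ is continuous and $|g_x|\le1$. Also $\int\kappa=0$, and $G_x$ is constant on each of $(-\infty,-1]$ and $[1,\infty)$. Hence for $|u|\ge2$,

$$|g_x(u)|\le2\int_{|s|>T|u|/2}q(s)\,ds\le C/u^2 .$$

So $\|g_x\|_1$ and $\|g_x\|_2$ are at most $C$. Since $g_x$ is the convolution of a bounded function with a rescaled copy of $\kappa$, its Fourier transform is supported on $T\le|\omega|\le3T$. As $g_x$ is real, Fourier inversion gives

$$P_a^+h-P_a^-h=\frac2\pi\operatorname{Re}\,\mathbb E_x\int_T^{3T}\hat g_x(\omega)e^{i\omega\langle a,x\rangle}d\omega .$$

Lemma 2, the bound $\|\hat g_x\|_2\le C$ and the Cauchy–Schwarz inequality complete the proof. ∎

**Lemma 4.** *For $T\ge d$, the class $\mathcal L_2$ has a $\big(c/T^2,\ (\pi d/T)^{d/2}\big)$-hidden pair.*

*Proof.* Draw $a$ uniformly from $\frac12\mathbb B$. With probability $\frac12$, a record from $P_a^\pm$ is the loss $-\langle a,\theta\rangle/(4d)$. Otherwise, draw a uniform unit vector $x$ and an independent $\omega$ uniform on $[T,2T]$. Then draw a phase $\varphi\in[0,2\pi)$ with density

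$$\frac{1\pm\operatorname{sgn}(x_1)\cos(\varphi-\omega\langle a,x\rangle)}{2\pi}.$$

The record is $\phi(\langle x,\theta\rangle)$ with

$$\phi(u)=\frac{u^2}8+\frac{\sin(\omega u-\varphi)}{4\omega^2}.$$

On $[-2,2]$ we have $0\le\phi''\le\frac12$ and $|\phi'|\le\frac34$, so all records lie in $\mathcal L_2$. Integrating out $\varphi$ gives, up to additive constants,

$$L^\pm(\theta)=\frac{\|\theta-a\|_2^2}{16d}\pm\mathbb E\,\frac{\operatorname{sgn}(x_1)\sin(\omega\langle x,\theta-a\rangle)}{16\omega^2}.$$

The sum is minimized at $a$. Moreover $\partial_1L^+(a)\ge1/(64\sqrt d\,T)$, and $\partial_1^2L^+\le1/(4d)$ everywhere. Moving from $a$ by $-\sqrt d\,e_1/(16T)$ stays in $\mathbb B$ and lowers $L^+$ by at least $1/(2048T^2)$. Condition 1 follows from (1).

The linear loss cancels in $P_a^+-P_a^-$. For $|h|\le1$, the remaining term is

$$P_a^+h-P_a^-h=\operatorname{Re}\,\mathbb E_x\int_T^{2T}b(x,\omega)e^{i\omega\langle a,x\rangle}d\omega,\qquad b(x,\omega)=\frac{\operatorname{sgn}(x_1)}{2\pi T}\int_0^{2\pi}h(x,\omega,\varphi)e^{-i\varphi}d\varphi .$$

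Since $|b|\le1/T$, Lemma 2 bounds its second moment by $(\pi/T)(\pi d/T)^{d-1}\le(\pi d/T)^d$. ∎

*Proof of Theorem 1.* The term $n^{-1/2}$ is the standard non-private two-point bound for the losses $\pm\theta_1$. Up to constants, these agree on $\mathbb B$ with the absolute losses given by $x=e_1$ and $y=\mp1$.

Let $N=n\epsilon$ and $T=CdN^{2/d_k}$ with $C$ large enough. Lemma 3 for $k=1$, or Lemma 4 for $k=2$, gives a hidden pair with $\tau\le1/N$ and $\Delta\ge c\rho_k(N)/d^k$. Proposition 1 proves the theorem when $d\le\log N$.

If $d>\log N$, use the construction on the first $d'=\lfloor\log N\rfloor\ge2$ coordinates. The pair remains hidden, because $\mathbb B$ projects onto the unit ball of $\mathbb R^{d'}$. Since $\log N\le3(d'-1)$, we get $T\le C\log N$. Hence $\Delta\ge c/\log^kN\ge c\rho_k(N)/\lambda(N)^k$. ∎

### A.3 Proof of Proposition 2

**Lemma 5 (Zhang et al., 2026, Lemma 1).** *Let $D\ge1$, $0<\delta<1$, $0<\epsilon\le\log(2D/\delta)$ and $S\ge\epsilon\sqrt D$. Let $B\in\mathbb Z^D$ have independent $\mathrm{Bin}(M',1/2)$ coordinates, with $M'\ge32S^2\log(2D/\delta)/\epsilon^2$. If $w,w'\in\mathbb Z^D$ and $\|w-w'\|_2\le S$, then $\mathbb P[w+B\in E]\le e^\epsilon\mathbb P[w'+B\in E]+\delta$ for every $E$.*

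*Proof of Proposition 2.* Rounding toward zero gives $\|w_i\|_2\le p$. For $|H|\ge n-t$, the view $V_H$ is a function of $\sum_{i\in H}(w_i+B_i)$. Lemma 5 applies with $S=2p$ and $M'=|H|M$, which proves privacy.

For accuracy, shift the losses so that $f(0)=0$. The vector $\hat z$ is the sum of three terms: the projection of $\frac1n\sum_i\Phi(f_i)$, a rounding error of norm at most $\sqrt D/p\le1/n$, and a noise vector. The noise coordinates are independent, centered and sub-Gaussian, with variance proxy

$$\frac M{4np^2}\le\frac{64\Lambda}{n(n-t)\epsilon^2}.$$

Since $\log(2|\mathcal N|)\le\Lambda$, the sub-Gaussian maximal inequality bounds the expected largest absolute inner product of the noise with a point of $\Psi(\mathcal N)$ by $12\Gamma/N_0$. Using $N_0\le n$ for the rounding error,

$$\mathbb E\max_{\theta\in\mathcal N}\big|\langle\hat z,\Psi(\theta)\rangle-L_P(\theta)\big|\le\alpha+13\,\Gamma/N_0+U_n(\mathcal F).$$

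The excess risk of $\hat\theta$ is at most twice this maximum, plus $1/n$ for the net. ∎

### A.4 Proof of Theorem 2

Say that a function $G(f,\theta)$ has *cost* at most $\Gamma$ if $G(f,\theta)=\langle\Phi(f),\Psi(\theta)\rangle$ with $\sup\|\Phi\|\cdot\sup\|\Psi\|\le\Gamma$. Costs are subadditive: rescale each pair of maps to have equal suprema, and take the direct sum. For real $G$ we may use complex Hilbert spaces, by taking the real part of the inner product.

**Lemma 6.** *Let $T\ge d\ge5$. Let $x$ range over unit vectors, and let $g$ range over continuous real functions with $\|g\|_2\le1$ and $\hat g$ supported in $[-T,T]$. For $\theta\in\mathbb B$, the function $((x,g),\theta)\mapsto g(\langle x,\theta\rangle)$ has squared cost at most $Te^{5d/4}(2T/d)^{d-1}$.*

*Proof.* Let $\gamma_v$ be the density of $N(0,v)$, and let $b=\hat g/(2\pi)$, so that $\|b\|_2^2\le1/(2\pi)$. We have

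$$g(\langle x,\theta\rangle)\,e^{-d\|\theta\|_2^2/2}=\int A(\xi)e^{i\langle\xi,\theta\rangle}d\xi,\qquad A(\xi)=(b*\gamma_d)(\xi_1)\prod_{j\ge2}\gamma_d(\xi_j),$$

where the coordinates are taken in an orthonormal basis with first vector $x$.

Put $v=4T^2/d\ge4d$. Let $W$ be the density of $N(0,vI_d)$, which does not depend on the basis. In $L_2(\mathbb R^d)$, set

$$\Phi=A/\sqrt W,\qquad\Psi(\theta)=e^{d\|\theta\|_2^2/2}\sqrt W\,e^{-i\langle\cdot,\theta\rangle}.$$

Their inner product is $g(\langle x,\theta\rangle)$, and $\|\Psi(\theta)\|^2\le e^d$.

The integral $\|\Phi\|^2$ is a product over coordinates. Each $j\ge2$ contributes $\int\gamma_d^2/\gamma_v\le\sup(\gamma_d/\gamma_v)=2T/d$. For the first coordinate, let $Z\sim N(0,d)$. Jensen's inequality gives $|b*\gamma_d|^2\le|b|^2*\gamma_d$, so

$$\int\frac{|b*\gamma_d|^2}{\gamma_v}\le\int_{-T}^T|b(\omega)|^2\sqrt{2\pi v}\ \mathbb E\,e^{(\omega^2+Z^2)/v}\,d\omega\le\frac{\sqrt{2\pi v}}{2\pi}\,e^{d/4}\sqrt2\le Te^{d/4}.$$

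Multiplying the factors proves the claim. ∎

**Lemma 7.** *The class $\mathcal L_k$ has*

1. *a $(CT^{-k},\ Ce^T)$-factorization for every $T\ge1$;*
2. *a $\big(CT^{-k},\ T^{-k}(C_1T/d)^{d_k/2}\big)$-factorization for $d\ge5$ and $T\in\{d,2d,4d,\dots\}$, where $C_1$ is an absolute constant.*

*Proof.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $\tilde\phi=(\phi-\phi(0))\chi$, which is $C$-Lipschitz. By convexity, $\phi''$ is a nonnegative measure of mass at most $2$ on $(-2,2)$. Hence $\tilde\phi''$ has total variation at most $C$, and

$$|\hat{\tilde\phi}(\omega)|\le C\min\{1,\omega^{-2}\}.\tag{2}$$

For $k=2$ we also have $\|\tilde\phi''\|_\infty\le C$ and $\|\tilde\phi''\|_2\le C$.

Define $\phi_T$ by $\hat\phi_T(\omega)=\hat{\tilde\phi}(\omega)\chi(2\omega/T)$. This is the convolution of $\tilde\phi$ with $TK(T\,\cdot)$, where $K$ is a fixed even Schwartz function of integral one. The Lipschitz bound for $k=1$, or Taylor's theorem for $k=2$, gives $\|\phi_T-\tilde\phi\|_\infty\le CT^{-k}$. It remains to bound the cost of $\phi_T(\langle x,\theta\rangle)$.

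*Part 1.* Expanding $e^{i\omega u}$ and using (2), we get $\phi_T(u)=\sum_jc_ju^j$ with $|c_j|\le CT^j/j!$. Take

$$\Phi=\bigoplus_{j\ge0}c_j\sqrt{j!/T^j}\;x^{\otimes j},\qquad\Psi=\bigoplus_{j\ge0}\sqrt{T^j/j!}\;\theta^{\otimes j}.$$

Both squared norms are at most $Ce^T$.

*Part 2.* Write $\phi_T=\phi_d+\sum_S(\phi_S-\phi_{S/2})$, where $S$ runs over $2d,4d,\dots,T$. The Fourier transform of $\phi_S-\phi_{S/2}$ is supported on $S/4\le|\omega|\le S$ and is bounded in modulus by $|\hat{\tilde\phi}|$. Using (2) for $k=1$, and $\|\tilde\phi''\|_2\le C$ for $k=2$,

$$\|\phi_S-\phi_{S/2}\|_2^2\le CS^{-k-2}.$$

By Lemma 6, this term has squared cost at most

$$S^{-k-1}(CS/d)^{d-1}\le S^{-2k}(C'S/d)^{d_k}.$$

Since $\|\phi_d\|_2\le C$, the term $\phi_d$ obeys the same final bound with $S=d$. In both cases, fixed powers of $d$ are absorbed into $(C')^{d_k}$. Doubling $S$ multiplies the bound on the cost by $2^{d_k/2-k}\ge\sqrt2$. The total cost is therefore at most a constant times the bound at $S=T$. ∎

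*Proof of Theorem 2.* Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give $U_n(\mathcal L_k)\le C/\sqrt n$. By Proposition 2, it suffices to bound $\alpha+\Gamma/N_0$.

If $N_0^{2/d_k}\ge C_1$, use part 2 of Lemma 7 with the largest admissible $T$ such that $C_1T/d\le N_0^{2/d_k}$. Then

$$\alpha+\Gamma/N_0\le CT^{-k}\le C\rho_k(N_0)/d^k .$$

Otherwise $\rho_k(N_0)\ge C_1^{-k}$. Use part 1 with $T=\frac12\log N_0$, which gives

$$\alpha+\Gamma/N_0\le C/\log^kN_0\le C\rho_k(N_0)/\log^kN_0 .$$

Both bounds are at most $C\rho_k(N_0)/\lambda(N_0)^k$. ∎

### A.5 Proof of Corollary 1

For large $n$ we have $n^{1/7}\le N_0\le n$, so Theorem 2 gives all the upper bounds. Theorem 1 gives all the lower bounds except the one for the hinge loss.

For that loss, take the pair of Definition 4 in dimension $\lfloor\log(n\epsilon)\rfloor-1$, with $T=C\log n$. It has $\Delta\ge c/\log n$ and $\tau\le1/(n\epsilon)$. Add one coordinate, write $\theta=(\theta_0,\theta')$, and ignore any remaining coordinates. Map each record $(x,y)$ to a random hinge record $z\in\mathbb B$ by

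$$8z=\begin{cases}(2-2y,\ x)\ \text{ or }\ (2+2y,\ -x)&\text{with probability }1/10\text{ each},\\ (2,\ 0)\ \text{ or }\ (-1,\ 0)&\text{with probability }2/5\text{ each}.\end{cases}$$

A randomized map that does not depend on $a$ preserves condition 2.

The first two hinge losses sum to $\frac18|\langle x,\theta'\rangle-y|$ at $\theta_0=\frac12$, and their sum is $\frac12$-Lipschitz in $\theta_0$. The last two sum to $\frac18(|\theta_0-\frac12|+\frac32)$ for $|\theta_0|\le1$. Since $\frac25\cdot\frac18=\frac1{10}\cdot\frac12$, the new population losses satisfy

$$\tilde L^\pm(\theta_0,\theta')\ge\frac{L^\pm(\theta')}{80}+\frac3{40},\qquad\text{with equality at }\theta_0=\tfrac12 .$$

With $w$ as in Lemma 3, both $(\frac12,a)$ and $(\frac12,a+w)$ lie in $\mathbb B$. Thus (1) holds with $\theta_a=(\frac12,a)$ and gap $c/\log n$. The record $z=0$ is a constant loss, so Proposition 1 applies. ∎

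## Appendix B. Omitted Proofs in Section 5

### B.1 Proof of Theorem 3

**Lemma 8.** *For $d\ge5$ and $r\in\{\frac12,\frac14,\dots\}$, the class $\mathcal C_k$ has a $\big(2r^k,\ r^k(C_2/r)^{d_k/2}\big)$-factorization, where $C_2$ is an absolute constant.*

*Proof.* Assume $f(0)=0$. Let $\mu_s$ be the uniform density on $s\mathbb B$. For $s\le\frac12$, the function $f_s=f*\mu_s*\mu_s$ is defined on $\mathbb B$, and $|f_s-f|\le2s^k$ there. We bound the cost of

$$f_r=f_{1/2}-\sum_{s\in\{1/4,\,1/8,\dots,\,r\}}(f_{2s}-f_s).$$

For $s\le\frac14$, define $g_s=f*(\mu_{2s}-\mu_s)$ on $\frac32\mathbb B$. For $\theta\in\mathbb B$,

$$f_{2s}(\theta)-f_s(\theta)=\big\langle g_s,\ (\mu_{2s}+\mu_s)(\theta-\cdot)\big\rangle_{L_2(\frac32\mathbb B)},\qquad\|\mu_{2s}+\mu_s\|_2^2\le\frac4{v_ds^d}.$$

Convexity gives $f\le f*\mu_s\le f*\mu_{2s}$. Hence

$$0\le g_s(\theta)\le\tfrac12\,\mathbb E_{w\sim\mu_{2s}}\big[f(\theta+w)+f(\theta-w)-2f(\theta)\big]\le2s^k.\tag{3}$$

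For $k=2$, this gives $\|g_s\|_2^2\le C^dv_ds^4$.

For $k=1$, we also bound $\int g_s$. Let $F$ be a $1$-Lipschitz function of one variable, and put $G(u)=F(u)-F(u-\ell)$, so that $|G|\le\ell$. Then

$$\int_{u_0}^{u_1}\big[F(u+\ell)+F(u-\ell)-2F(u)\big]du=\int_{u_1}^{u_1+\ell}G-\int_{u_0}^{u_0+\ell}G\le2\ell^2 .$$

Apply this in (3) to every chord of $\frac32\mathbb B$ parallel to $w$, with $\ell=\|w\|_2\le2s$. We obtain $\int g_s\le4s^2(3/2)^{d-1}v_{d-1}$. The double cone inscribed in $\mathbb B$ gives $v_{d-1}\le d\,v_d/2$. Therefore $\|g_s\|_2^2\le2s\int g_s\le C^dv_ds^3$.

In both cases, $f_{2s}-f_s$ has cost at most $s^k(C/s)^{d_k/2}$. The first term $f_{1/2}(\theta)$ is the inner product of $f*\mu_{1/2}$ with $\mu_{1/2}(\theta-\cdot)$. Since $|f|\le2$ on $2\mathbb B$, its cost is at most $2\cdot3^{d/2}$, which has the same form with $s=\frac12$. Halving $s$ multiplies the bound by at least $\sqrt2$, so the sum is at most a constant times its last term. ∎

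*Proof of Theorem 3.* Dudley's entropy bound for Lipschitz functions on $\mathbb B$ gives $U_n(\mathcal C_k)\le C\sqrt{d/n}$. For $d<8$ this is at most $C/\sqrt n$. For $d\ge8$, the inequality $N_0\le n/d$ gives $\sqrt{d/n}\le N_0^{-1/2}\le\rho_k(N_0)$.

Let $r_0=C_2N_0^{-2/d_k}$. If $r_0>\frac12$, the theorem follows because every excess risk is at most $2$. Otherwise, use Lemma 8 with the smallest dyadic $r\ge r_0$. Then $\alpha+\Gamma/N_0\le3r^k\le C\rho_k(N_0)$, and Proposition 2 completes the proof. ∎

### B.2 Proof of Theorem 4

Let $\psi(w)=w_1(1-\|w\|_2^2)_+^3$. This function is twice continuously differentiable and is supported on $\mathbb B$. Direct differentiation gives

$$\nabla\psi(0)=e_1,\qquad\|\nabla\psi\|_2\le7,\qquad\|\nabla^2\psi\|_{\mathrm{op}}\le42 .$$

Set $r=(n\epsilon)^{-2/d}/4$, and let $\mathcal A$ be a maximal $2r$-separated subset of $\frac12\mathbb B$. Balls of radius $2r$ around its points cover $\frac12\mathbb B$, so $|\mathcal A|\ge(4r)^{-d}=(n\epsilon)^2$. For $\sigma\in\{\pm1\}^{\mathcal A}$, define

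$$f_\sigma(\theta)=\frac{\|\theta\|_2^2}8+\frac{r^2}{200}\sum_{b\in\mathcal A}\sigma_b\,\psi\!\left(\frac{\theta-b}r\right).$$

The supports of the bumps have disjoint interiors. Hence $0\preceq\nabla^2f_\sigma\preceq\frac12I$ and $\|\nabla f_\sigma\|_2\le1$ on $2\mathbb B$, so $f_\sigma\in\mathcal C_2$.

Draw $a$ uniformly from $\mathcal A$. With probability $\frac12$, a record from $P_a^\pm$ is the loss $-\langle a,\theta\rangle/4$. Otherwise it is $f_\sigma$, where $\sigma_a=\pm1$ and the other signs are independent and uniform. Up to additive constants,

$$L^\pm(\theta)=\frac{\|\theta-a\|_2^2}{16}\pm\frac{r^2}{400}\,\psi\!\left(\frac{\theta-a}r\right).$$

The sum is minimized at $a$. The function $L^+$ is $1$-smooth and $\nabla L^+(a)=re_1/400$. A gradient step of step size one from $a$ stays in $\mathbb B$ and lowers $L^+$ by at least $\frac12(r/400)^2$. By (1), condition 1 holds with $\Delta=c(n\epsilon)^{-4/d}$.

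For $|h|\le1$, the linear loss cancels and $P_a^+h-P_a^-h=\mathbb E_\sigma[h(f_\sigma)\sigma_a]$, where $\sigma$ is uniform. The coordinates of $\sigma$ are orthonormal, so Bessel's inequality gives

$$\sum_{a\in\mathcal A}(P_a^+h-P_a^-h)^2\le1 .$$

By the Cauchy–Schwarz inequality, condition 2 holds with $\tau=|\mathcal A|^{-1/2}\le1/(n\epsilon)$. Proposition 1 gives $\mathfrak R(\mathcal C_2)\ge c\eta\,\rho_2(n\epsilon)$. The remaining terms follow from Theorem 1 and the inclusions $\mathcal L_2\subset\mathcal C_2\subset\mathcal C_1$ and $\mathcal L_1\subset\mathcal C_1$. ∎
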